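\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Network Convergence without a Public Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can foresighted agents hold a network in place when each of them sees only her own links? Can they rebuild it after deviations? Song and van der Schaar showed that patient agents can converge to any network that gives each of them a positive payoff, provided that a public signal announces deviations, and they asked whether local information could suffice. We show that in their model no signal is needed. For every network in which each non-isolated agent has a positive payoff, we construct pure finite-memory strategies that use only the calendar and the agent's own meetings and links. When agents are sufficiently patient, these strategies form a sequential equilibrium under \emph{every} monitoring structure, and the process converges to the network after \emph{every} history. The result extends to privately known types from a finite set, when links reveal types and the type-dependent target connects all agents and gives each a positive payoff.
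\end{abstract}

\section{Introduction}

Members of a social or economic network know their own partners, but they rarely know what happens between other people. This matters because a valuable network often contains links that someone would like to drop. An agent keeps such a link only if dropping it puts her other links at risk, and so the news has to reach her other partners. This paper asks which networks can be sustained when no outside institution carries the news.

Our starting point is the Network Convergence Theorem of Song and van der Schaar \cite[Theorem 1]{SV}. In their model, pairs of agents meet at random, a link needs the consent of both ends, and either end can sever it. They prove that if a network gives every agent a positive payoff and agents are patient, then some equilibrium converges to it after every history. The theorem assumes a public signal that tells everyone at once when a deviation has occurred and when the punishment is over. The authors regard this signal as essential to their argument, and in their conclusion they ask whether it can be replaced by one that transmits information only locally.

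We prove two theorems. Theorem \ref{thm:main} removes the assumption on monitoring. It covers every network in which the non-isolated agents have positive payoffs. The agents have no public signal, no cheap talk and no randomization device beyond the meetings themselves. They need not observe their payoffs or the meetings of others. Their strategies would nevertheless remain optimal if they were shown the entire history, so one profile is an equilibrium under all monitoring structures. Convergence holds after every history, including those with simultaneous deviations. On the equilibrium path the network forms exactly as fast as it does with the public signal.

Theorem \ref{thm:inc} concerns private types. There \cite[Theorem 3]{SV} uses a richer public signal and obtains weak convergence, which need not survive a deviation. For finitely many types and for targets that connect all agents and give each a positive payoff, we obtain convergence after every history with no signal.

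These gains have two costs. Our strategies use private memory, whereas those of \cite{SV} are Markov in the public signal; Proposition \ref{prop:markov} shows that Markov strategies in that sense fail without the signal. Also, our cutoff for the discount factor, though explicit, is extremely close to one.

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 constructs the strategies and proves the main theorem. Section 5 examines the roles of memory and of strictly positive payoffs. Section 6 treats incomplete information, and Section 7 concludes.

\section{Literature Review}

The tension between stable and efficient networks goes back to Jackson and Wolinsky \cite{JW}, and the random meeting process to Watts \cite{Watts}. Dutta, Ghosal and Ray \cite{DGR} study farsighted agents who see the current network and may deviate in pairs, and they find payoff structures for which efficiency cannot be sustained. The closest work to ours is \cite{SV}. We take from it the model, the notion of strong convergence, and the use of the empty network as a punishment. As in its Theorem 1, equilibrium here refers to unilateral deviations. We know of no earlier version of that theorem without public monitoring.

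A second literature studies repeated games on a fixed monitoring graph. Ben-Porath and Kahneman \cite{BK} use public announcements and cross-check the reports of two witnesses. Renault and Tomala \cite{RT} identify 2-connectedness as the condition for a Nash folk theorem. Laclau \cite{Laclau} and Benso \cite{Benso} allow costless local messages, and the latter obtains a perfect Bayesian folk theorem on 2-connected graphs when the payoff set has full dimension. Without messages, Nava and Piccione \cite{NP} sustain efficiency in a class of two-action games, and Laohakunakorn \cite{Lao} proves a Nash threats folk theorem without discounting and shows that it can fail with discounting. In our game the monitoring graph is the object being formed, the target may be a tree, and every message is a change of links that can affect payoffs.

Several of our ingredients come from earlier work. Punishment by contagion, and the requirement that play recover after any history, are from Kandori \cite{Kandori}; see also Ellison \cite{Ellison}. Our solution concept is a form of belief-free equilibrium \cite{EHO,HL}. Protocols that tolerate one deviator per period, possibly a different one each time, were studied by Laclau, Renou and Venel \cite{LRV}. Guessing a global record and checking it locally is the idea behind nondeterministic communication protocols \cite{KN}, and local checks followed by a global reset are standard in self-stabilization \cite{APVD}. Our contribution is to let the random meetings make the guess, and to tie the probability of a reset to past conduct so that incentives hold after every history.

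\section{Model}

\subsection{Dynamic Network Formation Game}

The agents are $I=\{1,\dots,N\}$, with $N\ge2$. A \emph{network} is a set of unordered pairs $ij$ of distinct agents. An agent with no links is a \emph{singleton}. The initial network $\g(0)$ is arbitrary. Period $t=1,2,\dots$ proceeds as follows.
\begin{enumerate}
\item A pair $\phi(t)$ is selected, independently of the past. Each pair has probability $p=1/\binom N2$.
\item A pair is \emph{available} if it is selected or belongs to $\g(t-1)$. Simultaneously, each agent says yes or no to each available pair that contains her.
\item The network $\g(t)$ consists of the available pairs to which both endpoints said yes.
\end{enumerate}

The \emph{history of a pair} lists the periods so far in which it was selected and those in which it was linked. An agent's \emph{local history} consists of the date and the histories of her $N-1$ pairs. She always knows her local history, and she has perfect recall.

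A \emph{monitoring structure} gives each agent an additional signal before she moves, from a finite set that may vary with the period. Signals may be private and random, and may depend on anything that has already happened. The public signals of \cite{SV} are a special case, as is the observation of one's own payoff. At one extreme there are no signals. At the other is \emph{full monitoring}, under which everyone sees all past actions and all selections, including the current one.

\subsection{Payoff Structure}

Agent $i$ receives $u_i(\h)$ in a period with network $\h$ and maximizes the expectation of $\sum_t\gamma^{t-1}u_i(\g(t))$, where $\gamma\in(0,1)$. We make the two assumptions of \cite{SV}: a singleton receives zero, and $u_i(\h)$ depends only on the component of $\h$ that contains $i$. Until Section 6 the agents' types are commonly known and omitted from the notation.

\section{Network Convergence Theorem with Local Information}

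\subsection{Strategy, Equilibrium and Convergence}

\begin{defn}[Ex post equilibrium]
A \emph{local strategy} is a pure strategy that depends only on the agent's local history. An \emph{ex post equilibrium} is a profile of local strategies that is subgame perfect under full monitoring.
\end{defn}

\begin{prop}\label{prop:seq}
An ex post equilibrium is sequentially rational under every monitoring structure and for all beliefs. In particular, it is the strategy profile of a sequential equilibrium under every monitoring structure.
\end{prop}

\begin{proof}
Fix a node in an information set of agent $i$. The other agents ignore their signals. Hence the outcome of any continuation strategy of $i$ from that node can be reproduced under full monitoring, where $i$ can simulate the signals. Her prescribed strategy is therefore optimal at each node, and so under every belief. There are countably many information sets and each is finite. Consistent beliefs are thus obtained from any completely mixed profiles converging to the given one, by passing to a diagonal subsequence.
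\end{proof}

\begin{defn}[Convergence]
Under a strategy profile, the process \emph{converges} to $\g$ after a history if, given that history, almost surely $\g(t)=\g$ for all large $t$. If no history is named, we mean the initial one. It \emph{converges strongly} to $\g$ if it converges to $\g$ after every finite history.
\end{defn}

\subsection{Construction of Equilibrium Strategies}

Fix a network $\g$ with $u_i(\g)>0$ for every non-singleton $i$. If $\g$ is empty, everyone always says no. Otherwise let $\underline u$ be the least payoff of a non-singleton in $\g$, let $\bar u=\max_{i,\h}|u_i(\h)|$, and fix $\kappa\ge\bar u/\underline u$.

Two agents who do not lie in a common component of $\g$ always say no to each other. No unilateral deviation can then create or keep a link between them. By our assumptions on payoffs, singletons cannot gain by deviating, and each component can be treated separately. In a component with two agents, both always say yes to each other. This is optimal after every history, since it makes the link present in as many periods as possible.

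We therefore fix a component with at least three agents. From here to the end of the proof of Theorem \ref{thm:main}, the construction and the arguments refer to this component only, and $\g$ is treated as connected. Its agents form $M\ge3$ pairs $e_1,\dots,e_M$, each selected with probability $p\le1/M$.

The idea is as follows. A deviation starts an alarm, which spreads until the network is empty. The network is restored when the agents win a lottery, and everyone wants this to happen soon. An agent who hides the alarm loses lottery tickets if the next few meetings follow a certain pattern. That pattern also forces the alarm to spread, so only a bounded number of tickets can be lost. No agent needs to know how many tickets remain: the meetings produce a guess of the recent history, and each pair checks its own part.

\paragraph{Calendar.}
The integers $K,D,L$ are chosen below. Time is divided into \emph{blocks} of $L$ periods, and blocks are grouped into \emph{epochs} of $K$ blocks. The first period of a block is a \emph{tick}. After its last tick, each epoch ends with a \emph{draw} of $MD$ periods, then an \emph{assembly} of $M$ periods, then a one-period \emph{vote}. The assembly and the vote make up the \emph{session}. A period is \emph{quiet} if it is neither a tick nor in a session; in particular, the draw is quiet. In odd blocks of an epoch the lower-numbered endpoint of each pair is its \emph{speaker} and the other is its \emph{listener}. In even blocks the roles are reversed.

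\paragraph{Modes.}
Each pair is \emph{open} or \emph{closed}, and all pairs start open. An open pair is \emph{live} if it belongs to $\g$ and \emph{idle} otherwise. Thus there are three \emph{modes}: live, idle and closed. An agent is \emph{calm} if all her pairs are open, and \emph{alarmed} otherwise.

At the end of the draw, some pairs that are not live become \emph{ready} for the session, by a rule given below. At the start of the vote, a pair is \emph{sound} if it is ready, closed and linked. Modes change at the end of a period, in three ways only:
\begin{itemize}
\item a live pair closes if it was available and ends the period unlinked;
\item an idle pair closes if it ends the period linked;
\item a sound pair reopens if it ends the vote linked.
\end{itemize}

\paragraph{Actions.}
The profile $\hat s$ treats each available pair as follows.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
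Period & Pair & An endpoint says yes if and only if\\
\hline
tick & live & she is calm\\
tick & idle & she is an alarmed speaker or a calm listener\\
assembly & ready & she is alarmed\\
vote & ready & all her pairs are sound\\
\hline
\multicolumn{2}{|l|}{all other cases} & the pair is live\\
\hline
\end{tabular}
\end{center}
The \emph{prescribed network} of a period is the one these actions would produce.

\paragraph{Tickets.}
Put
\[
W=3M,\qquad B=M(M+3)\bigl(1+4M(W+1)\bigr),
\]
and let $w$ be the following sequence of $W$ pairs:
\[
w=(e_1,e_2,\dots,e_M,\ e_1,e_1,e_2,e_2,\dots,e_M,e_M).
\]
An \emph{offence} consists of a period and a pair, open or ready in that period, on which the actual and prescribed networks differ. In a quiet period, an offence is the same thing as the closing of a pair. A tick is \emph{regular} if its network could have been produced with at most one agent departing from the table. A \emph{run} consists of $W$ consecutive regular ticks whose selected pairs spell $w$.

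A block is \emph{audited} if the first $W$ ticks after it form a run. Let $x_b$ be the number of offences in the audited blocks of epoch $b$, with $x_0=0$. An epoch is \emph{swept} if its last $MW$ ticks form $M$ successive runs and some agent is alarmed at the start of the first of these ticks. The number of \emph{tickets} in epoch $b$ is
\[
n_b=\begin{cases}\max\{B-x_{b-1},0\}&\text{if epoch $b$ is swept},\\ 0&\text{otherwise.}\end{cases}
\]

\paragraph{Records.}
The \emph{entry} of a pair in a tick or a session period gives its mode at the start, and says whether it is selected, ready, sound, linked at the start and linked at the end. The \emph{record} $d_e$ of pair $e$ in epoch $b$ contains:
\begin{itemize}
\item its entries in the ticks of epochs $b-1$ and $b$, and in the session of epoch $b-1$;
\item for each block of epoch $b-1$, whether $e$ closed in a quiet period of that block.
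\end{itemize}
For the fictitious epoch $0$, every pair is recorded as closed throughout and never selected, linked, ready or sound. Records lie in a finite set $\mathcal D$ that depends only on $M$ and $K$.

The entries of all pairs in a period, with the position of that period in the epoch, determine the prescribed actions. They therefore determine the offences and, at a tick, regularity. Applying the definitions above to an arbitrary tuple of records gives a function $n:\mathcal D^M\to\{0,\dots,B\}$ with $n_b=n(d)$ for the true tuple $d=(d_e)_e$. This function does not depend on $D$, on $L$, or on the rule for readiness.

\paragraph{The lottery.}
Fix an injective encoding of $\mathcal D^M\times\{1,\dots,B\}$ by strings of $D$ bits. Divide the draw into $D$ groups of $M$ periods, and number the positions in a group modulo $M$. In a group, the pair $e_l$ \emph{reads} $0$ if it is selected at position $l$ and at no other. It reads $1$ if it is selected at position $l-1$ and at no other. Otherwise it reads nothing.

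A pair $e$ becomes ready if and only if, at the end of the draw, it is unlinked and not live, it has read a bit in every group, and its string encodes some $(\hat d,m)$ with
\[
\hat d_e=d_e\qquad\text{and}\qquad m\le n(\hat d).
\]

By induction on time, the mode, record, readiness and soundness of a pair depend only on its own history. Hence $\hat s$ consists of local strategies. They have finite memory: an agent stores the date modulo $KL$ and a bounded amount of data for each of her pairs.

\paragraph{Constants.}
Put $C=3+M/p$ and $\eta=p^W/(2B)$. First choose
\[
K\ge\max\{(M+1)W,\ 3\kappa C/\eta\},\qquad K\text{ even}.
\]
Next choose $D$ large enough for the encoding, and put
\[
\pi=M!\,p^{M(D+1)},\qquad \rho=\pi Bp^{MW}.
\]
Finally choose
\[
L\ge\max\{MD+M+2,\ (M+1)(2+1/\rho)\}.
\]
Since $B\le2^D$, we have $\pi B\le M!/M^M\le1/2$, and so $\rho\le p$. Since $K$ is even, the speaker of each pair alternates from every tick to the next.

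\subsection{The Network Convergence Theorem}

We first recall the necessary condition of \cite[Proposition 2]{SV}, which holds for arbitrary strategies.

\begin{prop}\label{prop:nec}
If the process converges to $\g$ in a Nash equilibrium under some monitoring structure, then $u_i(\g)\ge0$ for all $i$.
\end{prop}

\begin{proof}
By bounded convergence, $\E u_i(\g(t))\to u_i(\g)$. If the limit is negative, agent $i$ gains by saying no to everyone from a sufficiently late date on.
\end{proof}

\begin{thm}\label{thm:main}
Let $\g$ be any network on $I$ in which every non-singleton $i$ has $u_i(\g)>0$. There are a profile $\hat s$ of finite-memory local strategies and a cutoff $\bar\gamma\in(0,1)$ with the following properties.
\begin{enumerate}
\item[a.] For every $\gamma\in[\bar\gamma,1)$, $\hat s$ is an ex post equilibrium. Hence it is a sequential equilibrium under every monitoring structure, including the one with no signals.
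\item[b.] Under $\hat s$ the process converges strongly to $\g$.
\item[c.] On the equilibrium path, $\g(t)=\g\cap(\g(t-1)\cup\{\phi(t)\})$ for all $t\ge1$. Hence $\Prob(\g(t)\ne\g)\le|\g|(1-p)^t$.
\end{enumerate}
The profile and the cutoff depend on the payoffs only through the bound $\kappa$.
\end{thm}

Together with Proposition \ref{prop:nec}, the theorem shows that, apart from ties at zero, monitoring does not affect which networks patient agents can sustain.

\begin{cor}
Suppose that no non-singleton of $\g$ has payoff exactly zero in $\g$. The following are equivalent:
\begin{enumerate}
\item[i.] every non-singleton of $\g$ has a positive payoff in $\g$;
\item[ii.] for some discount factor and some monitoring structure, the process converges to $\g$ in a Nash equilibrium;
\item[iii.] for all discount factors close enough to one and all monitoring structures, it converges strongly to $\g$ in a sequential equilibrium.
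\end{enumerate}
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:main}]
As explained in Section 4.2, it suffices to treat one component with at least three agents and then take the largest cutoff. We use four facts that follow directly from the definitions.
\begin{itemize}
\item[(F1)] An agent with a closed pair is alarmed. Whether an agent is calm changes only when one of her pairs changes mode, and she becomes calm only when one of her pairs reopens.
\item[(F2)] The number of alarmed agents is never exactly one.
\item[(F3)] The live pairs of a calm agent are her links in $\g$. As $\g$ is connected, every calm agent has a live pair, and if both kinds of agent are present then some live pair joins a calm agent to an alarmed one.
\item[(F4)] If all agents are calm, the prescribed network consists of the available pairs of $\g$. This network changes no mode, and any other network closes a pair.
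\end{itemize}
Fact (F4) proves part c. Our first lemma shows that one deviator per tick cannot stop the alarm.

\begin{lem}\label{lem:run}
The following hold along every play.
\begin{enumerate}
\item[a.] If some agent is alarmed and some pair is live at the start of a run, then some pair changes mode between that moment and the end of the run's last tick.
\item[b.] In a swept epoch, no pair is live and every agent is alarmed from the end of the last tick to the start of the vote.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that no mode changes, so that the set of alarmed agents is constant. There is a live pair $ik$ with $i$ alarmed: if everyone is alarmed any live pair will do, and otherwise we use (F3). This pair is selected in one of the first $M$ ticks. Since it does not close, it is linked from then on.

In each of the remaining $2M$ ticks, agent $i$ is told to say no to $k$, and yet the link survives. By regularity, the network of each such tick is produced by a profile in which all agents other than $i$ follow the table. In particular $k$ is told to say yes to $i$, so $k$ is calm.

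By (F2) there is an alarmed agent $j\ne i$. Then $j\ne k$, and $jk$ is open because $k$ is calm. In one of these $2M$ ticks, $jk$ is selected and $j$ is its speaker. If $jk$ is live, the table makes $j$ say no. If it is idle, the table makes both $j$ and $k$ say yes. Either way $jk$ closes, a contradiction.

(b) No pair reopens before the end of the vote. So some agent is alarmed throughout the $M$ runs, and the set of live pairs can only shrink. If a pair were live after the last run, then by (a) each run would have closed a different pair. All $M$ pairs would then be closed, which is absurd. Hence no pair is live, and no agent is calm by (F3).
\end{proof}

The next lemma ensures that an additional audited offence always lowers $B-x_b$ without making it negative.

\begin{lem}\label{lem:bound}
Along every play, $x_b\le B$ for all $b$.
\end{lem}

\begin{proof}
Let $a$ be an audited block of epoch $b$, other than the last, that contains an offence. We claim that some mode changes in blocks $a,\dots,a+W$. Suppose not. Block $a$ has no session, and an offence in a quiet period is a closing. So the offence occurs at the tick, on an available open pair. That pair stayed open, so the prescribed network would have closed it. By the table, it is either live with an alarmed endpoint, or idle with an alarmed speaker and a calm listener. In both cases some agent is alarmed and, by (F3), some pair is live. The same is true at the next tick, which contradicts Lemma \ref{lem:run}(a).

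A pair changes mode at most twice in an epoch. So at most $4M$ blocks of epochs $b$ and $b+1$ contain a change, and at most $1+4M(W+1)$ audited blocks of epoch $b$ contain an offence. A block contains at most $M$ offences at its tick, $M$ in its quiet periods and $M(M+1)$ in a session. Multiplying gives $x_b\le B$.
\end{proof}

A \emph{release} is a vote that starts with some agent alarmed and ends with all agents calm. An \emph{effective deviation} occurs in a period if exactly one agent departs from the table and the resulting network is not the prescribed one. In epoch $b$, a string is \emph{winning} if it encodes $(d,m)$, where $d$ is the true tuple of records and $m\le n_b$. There are exactly $n_b$ winning strings. The draw \emph{spells} a string if every pair reads that string. For a given string, this event fixes all $MD$ selections and has probability $p^{MD}$.

\begin{lem}\label{lem:release}
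Consider any epoch $b$.
\begin{enumerate}
\item[a.] Suppose that its vote is a release in which at most one agent deviates. Then the draw spelled a winning string, the assembly selected every pair once, the vote ends with the complete network, and no effective deviation occurred in the epoch after its last tick.
\item[b.] After any history up to the end of the last tick, if all agents conform for the rest of the epoch, the vote is a release with probability $\pi n_b$.
\item[c.] If all agents conform in the vote and it is not a release, then both endpoints of every reopened pair are alarmed after it.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:sound}
\text{if all pairs are sound, then the draw spelled a winning string.}
\end{equation}
All pairs are ready, so each has read a bit in every group. If the bits in some group were not all equal, there would be an $l$, taken modulo $M$, such that $e_l$ read $0$ and $e_{l+1}$ read $1$. Both would have been selected at position $l$, which is impossible. So all pairs read the same $(\hat d,m)$. Their checks together give $\hat d=d$ and $m\le n_b$.

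(a) By (F1) some pair reopens. One of its endpoints, say $k$, conforms and says yes, so all pairs of $k$ are sound. Suppose that a pair $ij$ is not sound. Then $k\notin\{i,j\}$, the pairs $ki$ and $kj$ are closed, and both $i$ and $j$ are told to say no to $k$. One of them conforms, so one of these pairs stays closed. This is impossible in a release. Hence all pairs are sound and \eqref{eq:sound} applies.

In particular $n_b>0$, so the epoch is swept and Lemma \ref{lem:run}(b) applies. In the quiet periods after the last tick everyone is told to say no, and a single agent cannot change the network. In the assembly everyone is told to say yes. The network goes from empty to complete in these $M$ periods, so each period adds the selected pair as a new link and deletes nothing, as prescribed. In the vote all pairs are closed and all must reopen, so the network stays complete, again as prescribed.

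(b) If $n_b=0$ there is no release, by (a). If $n_b>0$, then by Lemma \ref{lem:run}(b) no pair is live and the network is empty at the end of the draw. A winning string therefore makes every pair ready. If the assembly then selects every pair once, all pairs become linked and the idle ones close. All pairs are now sound, everyone says yes, and the vote is a release. By (a), both events are also necessary. Their joint probability is $n_bp^{MD}\cdot M!\,p^M=\pi n_b$.

(c) Some pair $ij$ is not sound, since otherwise the vote would be a release. An endpoint $k$ of a reopened pair said yes, so all her pairs are sound. Thus $k\ne i$ and $ki$ is closed. Agent $i$ says no, so $ki$ stays closed and $k$ is alarmed.
\end{proof}

Now fix an arbitrary history up to and including the selection in a period $t$ of epoch $b$. In the \emph{conforming continuation}, everyone follows $\hat s$ from period $t$ on. In a \emph{deviating continuation}, a given effective deviation occurs in period $t$ and everyone follows $\hat s$ afterwards. When we compare the two, primes refer to the deviating one.

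Call a continuation \emph{disturbed} if it is deviating or if some agent is alarmed at the start of period $t$. In a disturbed continuation, let $T$ be the period of the first release at or after $t$, and let $R$ be the number of votes in periods $t,\dots,T$. Then
\begin{equation}\label{eq:T}
T=(b+R-1)KL.
\end{equation}
By (F1) and (F4), some agent is alarmed at the start of every period $s$ with $t<s\le T$. By Lemma \ref{lem:release}(a) and (F4), $\g(s)=\g$ for all $s>T$.

\begin{lem}\label{lem:delay}
The number of votes satisfies the following bounds.
\begin{enumerate}
\item[a.] In every disturbed continuation, $\Prob(R>2+j)\le(1-\rho)^j$ for $j\ge0$. Hence $\E R\le2+1/\rho$.
\item[b.] In a deviating continuation, $\Prob(R'\ge2)\ge1/2$.
\item[c.] If some agent is alarmed at the start of period $t$, then $\E R'-\E R\ge\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\omega$ be the sequence of selections at the ticks after $t$. In either continuation all ticks from $t$ on are regular, and there is no offence after $t$. So the set of audited blocks is the same function of $\omega$ in both. In each continuation, $x_{b-1}$ and $x_b$ are functions of $\omega$, and $x_c=0$ for $c>b$.

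Consider a disturbed continuation. For $c>b$, let $\chi_c$ indicate that the selections at the last $MW$ ticks of epoch $c$ spell $M$ copies of $w$. If there has been no release since period $t$, epoch $c$ is swept exactly when $\chi_c=1$. Define
\[
q_b=\Prob(R=1\mid\omega),\qquad q_{b+1}=\pi(B-x_b)\chi_{b+1},\qquad q_c=\pi B\chi_c\quad(c\ge b+2).
\]
The selections in draws and assemblies are independent of $\omega$. Lemmas \ref{lem:bound} and \ref{lem:release}(b) therefore give
\[
\Prob(R>j\mid\omega)=\prod_{c=b}^{b+j-1}(1-q_c).
\]
The $q_c$ with $c\ge b+2$ have mean $\rho$, and they are independent of each other and of $(q_b,q_{b+1})$. This proves (a), and summing over $j$ gives
\begin{equation}\label{eq:ER}
\E R=1+\E[1-q_b]+\frac1\rho\,\E[(1-q_b)(1-q_{b+1})].
\end{equation}

If $t$ comes after the last tick of epoch $b$, then $q_b'=0$ by Lemma \ref{lem:release}(a). Otherwise $q_b'=\pi n_b'\le1/2$ by Lemma \ref{lem:release}(b). This proves (b).

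For (c), we first check that $q_b'\le q_b$. This is clear if $t$ comes after the last tick. Otherwise, in both continuations some agent is alarmed from the start of $t$ until the vote. For each $\omega$, they then agree on $x_{b-1}$ and on whether epoch $b$ is swept. So $n_b'=n_b$ and $q_b'=q_b$.

Next, the deviation creates at least one offence, because both endpoints of a pair that is neither open nor ready are told to say no. Hence $x_b'\ge x_b$ always, and $x_b'\ge x_b+1$ if the first $W$ ticks after $t$ spell $w$. As $K\ge(M+1)W$, these ticks are disjoint from those that determine $\chi_{b+1}$. Thus $q'_{b+1}\le q_{b+1}$ and $\E[q_{b+1}-q_{b+1}']\ge\pi p^Wp^{MW}$. By \eqref{eq:ER},
\[
\E R'-\E R\ \ge\ \frac1\rho\,\E[(1-q_b')(q_{b+1}-q_{b+1}')]\ \ge\ \frac{\pi p^Wp^{MW}}{2\rho}=\eta.\qedhere
\]
\end{proof}

It remains to bound what an agent can earn while she waits for the release.

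\begin{lem}\label{lem:empty}
In a disturbed continuation, the expected number of periods among $t,\dots,T$ with a nonempty network is at most $CL$.
\end{lem}

\begin{proof}
Let $\tau_0<\tau_1<\cdots$ be the ticks after $t$. If $\tau_a<T$, let $A_a$ be the set of live pairs at the end of period $\tau_a$. Let $J$ be the least $a$ such that $\tau_a>T$ or $A_a=\varnothing$.

Suppose that $\tau_{a+1}<T$, an event decided before period $\tau_{a+1}$. At the start of that period, the live pairs are those of $A_a$ and possibly some that have just reopened. The latter are linked and have two alarmed endpoints by Lemma \ref{lem:release}(c), so they close at once. Hence $A_{a+1}\subseteq A_a$.

If $A_a\ne\varnothing$, some pair of $A_a$ has an alarmed endpoint at the start of $\tau_{a+1}$. This is clear if everyone is alarmed. Otherwise the pair given by (F3) has a calm endpoint, so it has not just reopened and lies in $A_a$. With probability $p$ this pair is selected, and then it closes. It follows that $\E J\le M/p$.

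If $A_a=\varnothing$, every live pair at the start of $\tau_{a+1}$ has two alarmed endpoints. By (F3) no agent is calm, and the tick produces the empty network. Quiet periods with no live pair also produce the empty network. So after $\tau_J$ and up to $T$, the network can be nonempty only in sessions.

There are at most $(2+J)L$ periods from $t$ to $\tau_J$, and at most $(M+1)R$ session periods from $t$ to $T$. The expected total is at most
\[
(2+M/p)L+(M+1)(2+1/\rho)\le CL.\qedhere
\]
\end{proof}

\emph{Convergence.} In any continuation, let $S\ge0$ be the least integer such that $\g(s)=\g$ for all $s\ge t+S$. In an undisturbed continuation, (F4) shows that $S$ is at most the maximum of $M$ geometric waiting times with parameter $p$. So $\E S\le M/p$ and $\E S^2\le2M/p^2$. In a disturbed continuation $S\le KLR$, and Lemma \ref{lem:delay}(a) gives $\E R^2\le18/\rho^2$. In all cases
\begin{equation}\label{eq:Q}
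\E S^2\le Q:=18(KL/\rho)^2.
\end{equation}
Since the history was arbitrary, this proves part b of the theorem.

\emph{Incentives.} By the one-shot deviation principle, it suffices to consider a deviation by one agent $i$ in period $t$. If the deviation is not effective, it changes nothing, because $\hat s$ depends only on selections and links. Suppose that it is effective. Define the loss of $i$ in a continuation by
\[
\lambda(\gamma)=\E\sum_{s\ge t}\gamma^{s-t}\bigl(u_i(\g)-u_i(\g(s))\bigr),\qquad 0<\gamma\le1.
\]
For $\gamma<1$ her continuation payoff is $u_i(\g)/(1-\gamma)-\lambda(\gamma)$, so we must show that $\lambda'(\gamma)\ge\lambda(\gamma)$. In a disturbed continuation, Lemma \ref{lem:empty} gives
\begin{equation}\label{eq:loss}
\bigl|\lambda(1)-u_i(\g)\,\E[T-t+1]\bigr|\le\bar uCL.
\end{equation}

If some agent is alarmed at the start of $t$, both continuations are disturbed. By \eqref{eq:T}, \eqref{eq:loss}, Lemma \ref{lem:delay}(c) and the choice of $K$,
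\[
\lambda'(1)-\lambda(1)\ge\underline uKL\eta-2\bar uCL\ge\bar uCL.
\]
If all agents are calm, then $\lambda(1)\le2\bar uM/p\le\bar uCL$. By \eqref{eq:loss}, Lemma \ref{lem:delay}(b) and $\eta\le1/2$,
\[
\lambda'(1)\ge\underline uKL/2-\bar uCL\ge2\bar uCL.
\]
So $\lambda'(1)-\lambda(1)\ge\bar uCL$ in both cases.

Finally, $1-\gamma^j\le j(1-\gamma)$. By \eqref{eq:Q}, in each continuation
\[
|\lambda(\gamma)-\lambda(1)|\le2\bar u(1-\gamma)\,\E\sum_{0\le j<S}j\le\bar u(1-\gamma)Q.
\]
Take $\bar\gamma=1-1/Q$. For $\gamma\ge\bar\gamma$ we obtain $\lambda'(\gamma)-\lambda(\gamma)\ge\bar u(CL-2)>0$. Thus $\hat s$ is an ex post equilibrium, and Proposition \ref{prop:seq} completes part a. The payoffs entered the construction and $Q$ only through $\kappa$.
\end{proof}

\section{The Roles of Memory and of Positive Payoffs}

\subsection{Memory and the Connections Model}

In a Markov strategy in the sense of \cite{SV}, the action of $i$ toward $j$ depends only on the current public signal and on whether $ij$ is currently selected and linked. Without a signal, such strategies cannot sustain any link that an endpoint would like to drop.

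\begin{prop}\label{prop:markov}
Suppose that the public signal is constant and that the process converges to $\g$ in an equilibrium in such strategies. Then $u_i(\g)\ge u_i(\g\setminus\{ij\})$ for every $ij\in\g$.
\end{prop}

\begin{proof}
Every pair is selected infinitely often almost surely. Convergence thus implies that $\g$ is reached, and that the strategies leave $\g$ unchanged whichever pair is selected. If $i$ says no to $j$ forever once $\g$ is reached, no other pair is affected. The network is then $\g\setminus\{ij\}$ forever, and this deviation must not be profitable.
\end{proof}

\begin{exmp}
In the connections model \cite{JW,SV}, an agent gains $\delta^{k-1}f_j$ from each other agent $j$ at distance $k$, and pays $c$ for each of her links. Let $N=3$, $(f_1,f_2,f_3)=(4,4,1)$, $c=2$ and $\delta=0.8$. The star centered at agent 1 gives payoffs $(1,2.8,5.2)$, with total $9$. It is efficient: the star centered at agent 2 has the same total, the star centered at agent 3 has total $8.4$, the triangle has $6$, and any other network has at most $4$.

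Agent 1 would get $2$ by dropping agent 3. By Proposition \ref{prop:markov}, Markov strategies without a signal cannot sustain this star at any discount factor. By Theorem \ref{thm:main}, local strategies with finite memory sustain it when agents are patient, even though the tempted agent is the only neighbor of both the others.
\end{exmp}

\subsection{Zero Payoffs}

The strict inequality in Theorem \ref{thm:main} cannot be weakened, even for networks that are sustainable under full monitoring.

\begin{prop}
Let $N=3$, $\g=\{12,23\}$ and
\[
u_1(\h)=-\mathbf 1\{13\in\h\},\quad u_2(\h)=2\cdot\mathbf 1\{23\in\h\}-\mathbf 1\{12\in\h\},\quad u_3(\h)=\mathbf 1\{23\in\h\},
\]
so that the payoffs in $\g$ are $(0,1,1)$.
\begin{enumerate}
\item[a.] Under full monitoring and for $\gamma$ close to one, the process converges strongly to $\g$ in some subgame perfect equilibrium.
\item[b.] For no $\gamma$ does it converge to $\g$ in an ex post equilibrium.
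\end{enumerate}
\end{prop}

\begin{proof}
(a) We use the strategies of \cite{SV}. While cooperating, agents say yes exactly to the pairs of $\g$. If the resulting network is not the prescribed one, everyone says no for $26$ periods, and then cooperation resumes. Convergence is strong, and no single agent can affect the network during a punishment.

Agent 1 always gets $0$, which is her maximum. For agents 2 and 3, the payoff in any period differs from $1$ by at most $2$, and cooperation completes $\g$ within $6$ periods in expectation. So the undiscounted loss is at most $12$ from conforming, and at least $-1+26-12=13$ from an effective deviation. There are finitely many states, so these strict inequalities persist for $\gamma$ close to one.

(b) Suppose that such an equilibrium exists. Agent 1 can secure $0$ and never gets more in any period. By subgame perfection, the prescribed actions of agents 1 and 3 never produce the link $13$, after any history.

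Choose $t$ such that the event $F$ that $\g(s)=\g$ for all $s\ge t$ has probability at least $3/4$. We regard $F$ as a set of selection sequences. Let agent 2 conform through period $t$, and afterwards always say no to 1 and yes to 3. On $F$, induction shows that agent 3 has the same local history as in equilibrium, with $13$ absent and $23$ present. So on $F$ agent 2 gets $2$ instead of $1$ in every later period. Outside $F$ she gets at least $0$ instead of at most $2$. Her expected gain in each later period is at least $3/4-2/4>0$, a contradiction.
\end{proof}

\section{Network Convergence Theorem with Incomplete Information}

\subsection{Modeling Incomplete Information}

Now each agent has a type in a finite set $\Theta$, and payoffs $u_i(\theta,\h)$ depend on the type vector $\theta\in\Theta^N$. As in \cite{SV}, an agent knows her own type and learns the type of anyone to whom she is linked. A local strategy may use this information. The target is given by a rule $r$ that assigns a network to each type vector, so the agents may not know at first which network they are to form. We assume that
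\begin{equation}\label{eq:rule}
r(\theta)\text{ connects all $N$ agents and }u_i(\theta,r(\theta))>0,\qquad\text{for all }\theta\text{ and }i.
\end{equation}

\subsection{Construction of Equilibrium Strategies}

If $N=2$, both agents always say yes. For $N\ge3$ we apply Section 4.2 to the whole set $I$, with $\bar u$ and $\underline u$ taken over all type vectors. The lottery now guesses the types too, and the links formed in the assembly verify the guess. There are three changes.
\begin{enumerate}
\item All pairs start closed. An open pair carries a \emph{label} $\hat\theta\in\Theta^N$. It is live if it belongs to $r(\hat\theta)$ and idle otherwise. An agent is calm if all her pairs are open and carry the same label.
\item Strings encode triples $(\hat d,m,\hat\theta)$. The test for readiness is unchanged. For a pair $ij$ to be sound, its string must in addition satisfy $\hat\theta_i=\theta_i$ and $\hat\theta_j=\theta_j$. A pair that reopens takes the label $\hat\theta$ from its string and keeps it until it closes.
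\item Entries include the label, if there is one. The set $\mathcal D$ and the length $D$ are enlarged accordingly, before $\pi$, $\rho$ and $L$ are fixed.
\end{enumerate}
The additional test matters only for a linked pair, whose endpoints know both types. The strategies are therefore local and have finite memory.

\subsection{The Network Convergence Theorem with Incomplete Information}

\begin{thm}\label{thm:inc}
Let $\Theta$ be finite and let $r$ satisfy \eqref{eq:rule}. There are a profile of finite-memory local strategies and a cutoff $\bar\gamma\in(0,1)$ such that, for every $\theta$ and every $\gamma\in[\bar\gamma,1)$:
\begin{enumerate}
\item[a.] the profile is subgame perfect under full monitoring with $\theta$ commonly known;
\item[b.] the process converges strongly to $r(\theta)$.
\end{enumerate}
Consequently, when types are private, the profile is a sequential equilibrium for every full-support prior and every monitoring structure.
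\end{thm}

\begin{proof}
The case $N=2$ is immediate. Let $N\ge3$, fix the true $\theta$ and put $\g=r(\theta)$. We check the points at which the proof of Theorem \ref{thm:main} uses the definitions that have changed.

Fact (F1) holds because labels change only through closing and reopening. The label of an open pair $ij$ is correct in coordinates $i$ and $j$ after every history, since only sound pairs reopen. Hence the common label of a calm agent is correct in every coordinate and equals $\theta$. This gives (F3) and (F4). If all agents other than $i$ are calm, each pair of $i$ has a calm endpoint and so is open with label $\theta$. Then $i$ is calm too, which is (F2).

Entries record labels and soundness. They therefore still determine the prescribed actions without reference to $\theta$, and the function $n$ is defined as before.

Call a string winning if it encodes $(d,m,\theta)$ with the true $d$ and $\theta$ and with $m\le n_b$. There are again exactly $n_b$ winning strings. If all pairs are sound, they have read the same string, and their checks give $\hat d=d$, $m\le n_b$ and $\hat\theta=\theta$. So \eqref{eq:sound} holds, and a conforming vote then reopens all pairs with label $\theta$ and is a release. Conversely, a winning string passes the additional test at every pair.

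With these facts, Lemmas \ref{lem:run}--\ref{lem:empty} and the concluding estimates apply word for word. They were proved after arbitrary histories and do not use the initial modes. The constants do not depend on $\theta$, so (a) and (b) follow. The last statement follows from the proof of Proposition \ref{prop:seq}, with $\theta$ included in the description of a node.
\end{proof}

Theorem \ref{thm:inc} strengthens \cite[Theorem 3]{SV} for rules that satisfy \eqref{eq:rule}. That theorem also gives weak convergence, with a public signal, for certain disconnected targets, which we do not cover. There is no analogue here of Theorem \ref{thm:main}(c), because the target forms only after the first release.

\section{Conclusion}

Sufficiently patient agents who see only their own meetings and links can sustain any network that gives each non-isolated agent a positive payoff, and they can return to it after any history. Apart from ties at zero, public information does not enlarge the set of networks that patient agents can sustain under complete information.

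Public information may still matter a great deal for how much patience is needed and how long recovery takes. For fixed $\kappa$, our bounds on $1/(1-\bar\gamma)$ and on the expected recovery time are doubly exponential in a polynomial of $N$. We leave three questions open: (1) whether polynomial bounds are possible without a signal; (2) whether the common calendar can be dispensed with; and (3) whether Theorem \ref{thm:inc} extends to targets whose components depend on the types.

\begin{thebibliography}{99}

\bibitem{APVD} B.~Awerbuch, B.~Patt-Shamir, G.~Varghese and S.~Dolev. Self-stabilization by local checking and global reset. In \emph{Distributed Algorithms (WDAG)}, Springer, 1994.

\bibitem{BK} E.~Ben-Porath and M.~Kahneman. Communication in repeated games with private monitoring. \emph{Journal of Economic Theory} 70 (1996).

\bibitem{Benso} A.~Benso. A folk theorem for indefinitely repeated network games. arXiv:2507.10148, 2025.

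\bibitem{DGR} B.~Dutta, S.~Ghosal and D.~Ray. Farsighted network formation. \emph{Journal of Economic Theory} 122 (2005).

\bibitem{Ellison} G.~Ellison. Cooperation in the prisoner's dilemma with anonymous random matching. \emph{Review of Economic Studies} 61 (1994).

\bibitem{EHO} J.~Ely, J.~H\"orner and W.~Olszewski. Belief-free equilibria in repeated games. \emph{Econometrica} 73 (2005).

\bibitem{HL} J.~H\"orner and S.~Lovo. Belief-free equilibria in games with incomplete information. \emph{Econometrica} 77 (2009).

\bibitem{JW} M.~O.~Jackson and A.~Wolinsky. A strategic model of social and economic networks. \emph{Journal of Economic Theory} 71 (1996).

\bibitem{Kandori} M.~Kandori. Social norms and community enforcement. \emph{Review of Economic Studies} 59 (1992).

\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{Laclau} M.~Laclau. A folk theorem for repeated games played on a network. \emph{Games and Economic Behavior} 76 (2012).

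\bibitem{LRV} M.~Laclau, L.~Renou and X.~Venel. Robust communication on networks. arXiv:2007.00457, 2020.

\bibitem{Lao} K.~Laohakunakorn. A Nash threats folk theorem for repeated games with local monitoring. Preprint, University of Surrey.

\bibitem{NP} F.~Nava and M.~Piccione. Efficiency in repeated games with local interaction and uncertain local monitoring. \emph{Theoretical Economics} 9 (2014).

\bibitem{RT} J.~Renault and T.~Tomala. Repeated proximity games. \emph{International Journal of Game Theory} 27 (1998).

\bibitem{SV} Y.~Song and M.~van der Schaar. Dynamic network formation with foresighted agents. arXiv:1509.00126, 2015. A later version appeared in \emph{International Journal of Game Theory} 49 (2020); our references are to the arXiv version.

\bibitem{Watts} A.~Watts. A dynamic model of network formation. \emph{Games and Economic Behavior} 34 (2001).

\end{thebibliography}

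\end{document}
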